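# The Optimal Cost–Delay Tradeoff of Cloud Networks under Reconfiguration Delay and Cost in the Many-Flow Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconfiguration delay and cost change neither the capacity region of a cloud network nor its minimum operating cost. Their price is paid in packet delay. We determine this price for multi-hop networks with dynamic routing when flows greatly outnumber resources. Consider $K$ independent Bernoulli or Poisson flows of indivisible packets, each needing its own configurations. They share $m$ resources along routes of at most $H$ operations, and the load and the cost budget are strictly feasible. We show that the least mean backlog of any causal policy equals the value of an explicit linear program over routes and batch sizes, up to an additive error $O(\beta\sqrt{mHK\log(3K\beta)})$, whenever $K\ge m\log(3K\beta)$. Here $\beta$ is the natural batch size, so that $K\beta$ is the natural scale of the backlog. The hidden constant depends only on the range of per-packet service times. The bound is attained by a policy that batches each packet once, at its source. In particular, when the traffic of a fixed network is divided among a growing number of Poisson flows, we obtain the exact limit of the optimal cost–delay curve.

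## I. Introduction

A cloud network carries each request through a chain of software functions, using processors and links shared with other requests. Turning such a resource from one task to another takes time and may cost money. A controller must therefore let work accumulate before it reconfigures, and packets wait in the meantime.

Feng, Llorca, Tulino and Molisch [2] characterized the capacity region and the minimum cost of a cloud network without this overhead. Wang, Llorca, Tulino and Javidi [1] showed that finite reconfiguration delay and cost change neither. They also proposed a backpressure policy with hysteresis and stated an $[O(1/V),O(V)]$ cost–delay tradeoff for it. That bound has unspecified constants and no converse. It leaves the operator's main question open: *for a given cost budget, how much delay does reconfiguration force?*

The difficulty is that batching can take place anywhere. A controller may split and merge batches between hops, choose routes adaptively, or time successive reconfigurations so that a batch passes straight through. It is not clear in advance whether a packet must wait for a batch once or at every hop.

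We answer the question for networks with many more flows than resources. All results assume indivisible packets, flow-specific configurations, and Assumptions 1–3 below.

- **(i)** We prove a lower bound on the backlog of every causal policy, including centralized policies that know the arrival statistics. Its main term is a linear program (Theorem 1).
- **(ii)** We give a Source Batching policy that comes within $O(\beta\sqrt{mHKL})$ of this program when $K\ge mL$, where $L=\log(3K\beta)$ (Theorem 2). Relative to the scale $K\beta$, the error depends only logarithmically on the load margin, the cost margin and the overheads.
- **(iii)** We deduce the exact many-flow limit of the tradeoff for Poisson arrivals (Corollary 1) and a square-root formula for fixed routes (Corollary 2). With sufficiently many identical flows, a tandem of identical resources has the same optimal delay as a single resource, to first order.
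- **(iv)** We show that the arrival rates need not be known. We also show that an extra overhead for changing the number of allocated resource units, a case raised in [1], affects only the error term.

Section II gives the model and Section III reviews earlier work. Section IV presents the lower bound and Section V the policy. Sections VI and VII give examples and extensions, and Section VIII concludes. Proofs are in the Appendix.

*Notation:* $[z]^+=\max\{z,0\}$, and logarithms are natural. The letter $C$ denotes positive constants that depend only on the parameter $\kappa$ of Assumptions 1 and 2.

## II. System Model

The processors and links of the network form a set of $m$ *resources*, indexed by $e$.

### A. Service Model

There are $K$ *flows*, indexed by $c$, each with a source, a destination and a service chain. Each flow has its own finite set of *operations*. Operation $o$ runs on resource $e(o)$, takes time $\tau_o$ per packet, and costs $w_o\ge0$ per packet.

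Flow $c$ has a finite nonempty set $\mathcal P_c$ of *routes*. A route is a nonempty sequence of at most $H$ distinct operations of the flow. A packet may leave once it has completed, in order, all operations of some route of its flow. The route need not be chosen in advance, and detours are allowed.

In the language of [1], an operation is a resource together with a commodity and an allocation level. Processing ratios and flow scaling enter through $\tau_o$, and allocation and flow costs enter through $w_o$. We depart from [1] in treating a packet as one indivisible request, whose size may change along the chain.

For a route $P$, let $\tau_e(P)$ be the sum of $\tau_o$ over its operations on $e$. Let $w(P)$ be the sum of $w_o$ over all its operations.

**Assumption 1.** Every $\tau_o\ge1$, and $\tau_e(P)\le\kappa$ for all $e$ and $P$.

In particular, we may take $H\le\kappa m$.

### B. Reconfiguration Delay and Cost

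At each instant a resource is off, reconfiguring, or configured for one operation. Only in the last state can it serve packets, which it does one at a time and without interruption.

Reconfiguring for $o$ takes time $\delta_o\in[0,\delta]$ and costs $\eta_o\in[0,\eta]$. Switching off takes time at most $\delta$ and costs at most $\eta$. A resource that is off costs nothing. One that is configured but idle may incur any nonnegative cost.

We define $\delta_e(P)$ like $\tau_e(P)$, and $\eta(P)$ like $w(P)$.

### C. Queueing Model

At each time $t=1,2,\dots$, flow $c$ receives $A_c(t)$ packets.

**Assumption 2.** The $A_c(t)$ are independent over $c$ and $t$, and identically distributed over $t$ with mean $\lambda_c>0$. Each is either Poisson or bounded by $\kappa$.

Define
$$\psi=\sum_c\frac{\mathbb E[A_c(1)(A_c(1)-1)]}{2\lambda_c}.$$
Then $\psi=0$ for Bernoulli arrivals, $\psi=\frac12\sum_c\lambda_c$ for Poisson arrivals, and $\psi\le K(\kappa-1)/2$ for bounded arrivals.

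The network starts empty, with all resources off. Let $Q_c(t)$ count the packets of flow $c$ anywhere in the system, including the source, and let $Q=\sum_cQ_c$.

A policy may be randomized and may use the whole past, but not future arrivals. It may act at any real time. If all durations are integers, our policy acts only at integer times, so the results also hold in slotted time.

### D. Problem Formulation

The *backlog* of a policy is $\limsup_{t\to\infty} t^{-1}\int_0^t\mathbb E Q(u)\,du$. By Little's law it measures the mean end-to-end delay. The *cost* of a policy is the upper limit of its expected cost per unit time. We study
$$B^*(h)=\inf\{\text{backlog of }\pi:\ \text{cost of }\pi\le h\}.$$

**Assumption 3.** For some $\epsilon,\Delta>0$, the flows can be split among their routes so that, ignoring reconfiguration, every resource has load at most $1-2\epsilon$ and the cost rate is at most $h-2\Delta$.

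Such margins exist exactly when the rates are strictly inside the capacity region and $h$ exceeds the minimum cost. Assumptions 1 and 3 imply $\sum_c\lambda_c\le m$. Put
$$\beta=\frac{1+\delta}{\epsilon}+\frac{m\eta}{\Delta},\qquad Z=3K\beta,\qquad L=\log Z.\tag{1}$$
Batches of size $\beta$ are large enough to fit the overhead within the margins. Note that $\beta\ge1$ and $L\ge1$.

## III. Related Work

For MaxWeight policies with reconfiguration delay, heavy-traffic backlog bounds are known for input-queued switches [3] and for a server that serves one queue at a time [4]. These are single-hop results about particular policies.

The closest earlier work is on polling and lot scheduling. Square-root rules for visit frequencies are classical [5]. Bertsimas and Niño-Mora [6] derive convex lower bounds for multiclass networks with changeover times. Lan and Olsen [7] give fluid bounds for one server with setup times and costs. Hu, Dong and Perry [8] prove asymptotic optimality for one server with a prescribed polling order as switchover times grow. Reiman and Wein [9] study polling stations in tandem in heavy traffic. We know of no earlier result that matches such a lower bound, with its constant, in general multi-hop networks with routing.

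Several ingredients below are borrowed.

- Manne [10] observed that a basic solution of a lot-sizing program splits few items when items outnumber constraints.
- Replacing hard resource constraints by average ones in a many-project limit follows Whittle [11] and Weber and Weiss [12].
- Accumulating fixed-size batches before service appears in [13], [14]. With advance announcements, it appears in optical burst switching [15].
- Fixed per-hop time budgets recall stop-and-go queueing [16], and random phases recall the random delays of [17].

Our contributions are a converse that covers all ways of batching inside the network, and a schedule that meets it even close to saturation.

## IV. Impact of Reconfiguration Delay/Cost

A *plan* is a family $x_{P,N}\ge0$, indexed by routes $P$ and integers $N\ge1$, such that $\sum_{P\in\mathcal P_c}\sum_Nx_{P,N}=1$ for each $c$. It sends a fraction $x_{P,N}$ of flow $c$ along $P$ in batches of $N$ packets. Write $\lambda_P=\lambda_c$ for $P\in\mathcal P_c$, and define
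$$b(x)=\sum_{P,N}x_{P,N}\frac{N-1}{2},$$
$$\rho_e(x)=\sum_{P,N}\lambda_Px_{P,N}\Big(\tau_e(P)+\frac{\delta_e(P)}N\Big),\qquad f(x)=\sum_{P,N}\lambda_Px_{P,N}\Big(w(P)+\frac{\eta(P)}N\Big).$$
The linear program is
$$B^\circ(h)=\inf\{b(x):\ \rho_e(x)\le1\text{ for all }e,\ f(x)\le h\}.\tag{2}$$
Its constraints charge reconfiguration at every hop. Its objective charges the wait for a batch only once, and charges nothing for contention.

**Theorem 1.** *Under Assumptions 1–3, $B^\circ(h)\le K\beta/2$ and*
$$B^*(h)\ \ge\ B^\circ(h)-\beta\sqrt{mK}-\psi .$$

The proof is in Appendix A. Its idea is that packets which share a reconfiguration are in the system together, unless some arrived after the resource was configured. At most $m$ flows can use this exception at any instant. The number of pairs of packets that are in the system together is in turn controlled by the mean backlog.

## V. Cloud Network Control by Source Batching

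Throughout this section, Assumptions 1–3 hold and $K\ge mL$.

### A. Source Batching Policy

A plan has *slack* $\alpha$ if $\rho_e(x)\le1-\alpha\epsilon$ for all $e$ and $f(x)\le h-\alpha\Delta$. Set
$$\gamma=\frac17\sqrt{\frac{mL}{K}},\quad \theta=\gamma\epsilon,\quad F=\Big\lceil\frac\beta\gamma\Big\rceil,\quad M=F\lceil Z^a\rceil,\quad \Lambda=\log(2mM^6).$$
The constant $a\ge1$ depends only on $\kappa$ and is fixed in Appendix D.

**Planning.**

1. Among plans with slack $3\gamma$ and batch sizes $N\le F$, choose a vertex $x$ that minimizes
$$b_F(x)=b(x)+\sum_{P,N}x_{P,N}\frac{N^2-1}{6F}.\tag{3}$$
2. Call each pair $s=(P_s,N_s)$ with $x_s>0$ a *stream*. Its rate is $\lambda_s=\lambda_{P_s}x_s$.
3. Let $\sigma_e^2=\sum_s\big(N_s\tau_e(P_s)+\delta_e(P_s)\big)^2$. Let $d_e$ be the least multiple of $F$ with
$$d_e\ge F+2\big(\kappa^2F\Lambda+\sigma_e\sqrt{2\Lambda}\big).\tag{4}$$

Epoch $j=0,1,\dots$ consists of the packets arriving in $(jM,(j+1)M]$. For these packets, *local time* is measured from $jM$.

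**Source decisions.**

1. At the start of each epoch, set the counter of each stream $s$ to an independent uniform value in $\{0,\dots,N_s-1\}$.
2. Assign each arriving packet independently to a stream $s$ of its flow, with probability $x_s$. Increase that stream's counter by one modulo $N_s$.
3. When a counter wraps to zero, release the stream's waiting packets as a batch. At local time $M$, release any remaining packets of each stream as a *final* batch.
4. Give each released batch one *gate* per operation. If the release is at local time $r$, the first gate is $F\lceil r/F\rceil$. The gate that follows operation $o$ is $d_{e(o)}$ later than the gate of $o$. Announce the gates to the resources on the route.

Announcements are taken to be instantaneous, like the exchange of queue lengths in backpressure.

**Resource decisions.** The batches with the same epoch and the same gate at resource $e$ form a *block*. Empty blocks are ignored.

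1. Order the blocks by epoch and then by gate.
2. Start the next block as soon as its gate time has come, the previous block has ended, and all its batches have completed their preceding operations.
3. Reconfigure for each batch of the block in turn and serve it. Then switch off.

Planning is global. All later decisions are made at a single source or resource.

### B. Performance Analysis

The quadratic term in (3) keeps the batch sizes regular at little cost.

**Lemma 1.** *Some plan with sizes $N\le F$ and slack $5\gamma$ has $b_F\le B^\circ(h)+\frac72\gamma K\beta$. Consequently, the policy has at most $3K$ streams, and*
$$\sum_s\frac{N_s-1}{2}\le B^\circ(h)+\tfrac72\gamma K\beta+2mF,\qquad \sum_sN_s^2\le CK\beta^2.\tag{5}$$

The *length* of a block is $\delta$ plus the sum of $\delta_o+n\tau_o$ over its batches, where $o$ is the batch's operation and $n$ its size. This bounds the time the block takes.

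Call an epoch *good* if the following holds for every $e$ and all multiples $g_0\le g_1$ of $F$ in $(0,M)$. The epoch's blocks at $e$ with gates in $[g_0,g_1]$ have total length at most
$$(1-\theta)(g_1-g_0+d_e).\tag{6}$$
Otherwise the epoch is *bad*.

**Lemma 2.** *An epoch is bad with probability at most $M^{-4}$.*

Lemmas 1 and 2 are proved in Appendices B and C. In a good epoch each resource can keep to its budget $d_e$, except near the end of the epoch. The spare fraction $\theta$ of capacity absorbs the remaining disturbances. This gives the main result, proved in Appendix D.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $K\ge mL$. Then Source Batching has cost at most $h$ and backlog at most $B^\circ(h)+C\beta\sqrt{mHKL}$. Hence*
$$-\psi-\beta\sqrt{mK}\ \le\ B^*(h)-B^\circ(h)\ \le\ C\beta\sqrt{mHKL}.$$
*For Bernoulli or Poisson arrivals $\psi\le m/2$, and therefore*
$$\frac{|B^*(h)-B^\circ(h)|}{K\beta}\le C\sqrt{\frac{mHL}{K}}.$$

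**Corollary 1.** *Fix a network with Poisson arrivals and a budget $h$ satisfying Assumptions 1–3. Replace each flow by $n$ independent Poisson flows of rate $\lambda_c/n$, each with its own copy of the operations. Let $B_n^*(h)$ be the optimal backlog of the new network. Then, as $n\to\infty$,*
$$\frac{B_n^*(h)}{n}=B^\circ(h)+O\Big(\sqrt{\frac{\log n}{n}}\Big),$$
*where $B^\circ$ refers to the original network. Source Batching attains this limit.*

Indeed, copying a plan to the $n$ flows, or averaging a plan over them, preserves loads and cost. So the new program has value $nB^\circ(h)$, while $m,H,\kappa,\beta$ are unchanged.

## VI. Examples

### A. Fixed Routes

Suppose each flow has one route $P_c$. Let $\rho_e^0=\sum_c\lambda_c\tau_e(P_c)$ and $h^0=\sum_c\lambda_cw(P_c)$. Put
$$q_{c,e}=\frac{\lambda_c\delta_e(P_c)}{1-\rho_e^0}\quad(1\le e\le m),\qquad q_{c,0}=\frac{\lambda_c\eta(P_c)}{h-h^0}.$$

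**Corollary 2.** *With fixed routes and under Assumptions 1–3, $\Gamma-K/2\le B^\circ(h)\le\Gamma$, where*
$$\Gamma=\frac12\max_p\Big(\sum_c\sqrt{\textstyle\sum_{i=0}^mp_i\,q_{c,i}}\Big)^2$$
*and $p$ ranges over probability vectors on $\{0,\dots,m\}$.*

The proof is in Appendix E. When $\delta=0$,
$$\Gamma=\frac{\big(\sum_c\sqrt{\lambda_c\eta(P_c)}\big)^2}{2(h-h^0)}.$$
Up to $K/2$ and the errors in Theorem 2, this is the optimal backlog at cost gap $h-h^0$.

### B. A Tandem

Let $K$ Poisson flows of rate $\rho/K$ cross the same $H$ resources, with $\frac12\le\rho<1$. Take $\tau_o=1$, $\delta_o=\delta\ge1$ and no costs. Suppose that $N^*=\rho\delta/(1-\rho)$ is an integer and is at least 2.

The load constraint says that the average of $1/N$ is at most $1/N^*$. Jensen's inequality then gives $B^\circ=K(N^*-1)/2$. With $\epsilon=(1-\rho)/2$ we have $\beta\le8N^*$. Thus, for $K\ge HL$,
$$B^*=\frac K2\Big(\frac{\rho\delta}{1-\rho}-1\Big)\Big(1+O\big(H\sqrt{L/K}\big)\Big).$$
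The leading term does not depend on the number of hops.

### C. Few Flows

Some condition such as $K\gg m$ is necessary. Give each of $K=m$ flows a private resource and Bernoulli arrivals of rate $\frac12$. Take $\tau_o=1$, an integer delay $\delta_o=\delta\ge1$ and no costs. Configuring each resource once gives backlog $m/2$, whereas $B^\circ=m(\delta-1)/2$.

## VII. Extensions

Both statements below are proved in Appendix E.

### A. Unknown Arrival Rates

**Proposition 1.** *Under the hypotheses of Theorem 2, its cost and backlog guarantees are met by a policy that knows the network and $\kappa,h,\epsilon,\Delta$, but not the rates $\lambda_c$.*

### B. Separate Overhead for Resource Allocation

Changing the number of allocated units, for example by starting a virtual machine, may cost more than changing the commodity. A heuristic for this case is proposed in [1].

Give each operation an allocation level in $\{1,\dots,k\}$, and let level 0 mean off. Suppose that each change of level incurs an additional delay of at most $\delta'$ and an additional cost of at most $\eta'$.

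**Proposition 2.** *Theorems 1 and 2 hold in this model with the same program (2), once $\delta$ and $\eta$ in (1) are replaced by $\delta+(k+1)\delta'$ and $\eta+(k+1)\eta'$.*

In particular, the limit in Corollary 1 does not depend on fixed values of $\delta'$ and $\eta'$.

## VIII. Conclusion

For many independent Bernoulli or Poisson flows, at strictly feasible load and budget, a linear program gives the optimal cost–delay tradeoff under reconfiguration up to the error of Theorem 2. A packet needs to wait for a batch only once. Rebatching and state-dependent routing can gain no more than that error.

We have not determined the exact order of the error, and our planning step is centralized. The case in which different flows can share a configuration also remains open.

## Appendix

### A. Proof of Theorem 1

A *generalized plan* may also use an *exempt* size $N=*$. By convention $1/*=0$, and exempt mass contributes nothing to $b$.

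**Lemma 3.** *Let a generalized plan have slack $\alpha\ge0$. Redistribute the mass of each pair $(P,N)$ among pairs $(P,N')$ so that the mean of $1/N'$ is at most $1/N+\alpha'/\beta$, where $\alpha'\ge0$. The result has slack $\alpha-\alpha'$.*

*Proof.* Since $\tau_o\ge1$, we have $\delta_e(P)\le\delta\tau_e(P)$ and $\eta(P)\le\eta\sum_e\tau_e(P)$. Also $\sum_{P,N}\lambda_Px_{P,N}\tau_e(P)\le1$ for each $e$. So each load rises by at most $\delta\alpha'/\beta\le\alpha'\epsilon$, and the cost rises by at most $m\eta\alpha'/\beta\le\alpha'\Delta$. ∎

Assumption 3 gives a wholly exempt plan with slack 2. Assign it the size $\lceil\beta\rceil$. By Lemma 3, the result is a plan $y$ with
$$\text{slack }1\quad\text{and}\quad b(y)\le K\beta/2.\tag{7}$$
This proves the first claim. Now fix a policy with cost at most $h$ and backlog $B<\infty$.

*Step 1: a batch size for each packet.* A *visit* is an interval from the end of a resource's reconfiguration for an operation until its next reconfiguration or switch-off.

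Call flow $c$ *live* at integer time $i$ if some resource is configured for one of its operations throughout an interval just before $i$. At most $m$ flows are live at $i$, and which flows are live is independent of the arrivals at $i$. A packet is *warm* if its flow is live when it arrives, and *cold* otherwise.

Fix an integer horizon $t$, and consider only packets delivered by time $t$. For each such packet $p$, select a route $P(p)$ that it completed. For each operation of that route, select a visit in which it was performed on $p$. We say that $p$ *uses* these visits.

Let $n_v$ be the number of cold packets that use visit $v$. For cold $p$, let $N(p)$ be the largest $n_v$ among the visits it uses. For warm $p$, let $N(p)=*$. Define
$$x^t_{P,N}=\frac{\mathbb E\,\#\{p:\ P(p)=P,\ N(p)=N\}}{\lambda_P\,t}.$$
The exempt mass satisfies
$$\sum_Px^t_{P,*}\le\frac1t\sum_{i=1}^t\sum_c\Pr(c\text{ is live at }i)\le m.\tag{8}$$

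*Step 2: loads and cost.* For each visit $v$, the sum of $1/N(p)$ over the packets that use $v$ is at most 1. Each visit is preceded by its own reconfiguration. Hence
$$\sum_p\Big(\tau_e(P(p))+\frac{\delta_e(P(p))}{N(p)}\Big)\le t\qquad\text{for each }e.$$
Likewise, $\sum_p\big(w(P(p))+\eta(P(p))/N(p)\big)$ is at most the cost incurred by time $t$. Taking expectations gives
$$\rho_e(x^t)\le1,\qquad\limsup_{t\to\infty}f(x^t)\le h.\tag{9}$$

*Step 3: counting pairs.* A cold packet that uses $v$ arrived no later than the start of $v$, since otherwise it would be warm. It leaves after the start of $v$. So all cold packets that use $v$ are in the system together.

Thus each cold packet $p$ overlaps in time with at least $N(p)-1$ other packets of its flow. Counting each overlapping pair at its later arrival gives
$$\sum_{p\text{ cold, of flow }c}\frac{N(p)-1}{2}\le\sum_{i=1}^t\Big(A_c(i)\,Q_c(i-)+\binom{A_c(i)}2\Big).$$
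Here $A_c(i)$ is independent of $Q_c(i-)$. Also $Q_c(i-)\le\int_{i-1}^iQ_c(u)\,du$, because nothing arrives between integer times. Take expectations, divide by $\lambda_ct$, and sum over $c$:
$$b(x^t)\le\frac1t\int_0^t\mathbb EQ(u)\,du+\psi.\tag{10}$$

*Step 4: the limit.* The total mass of flow $c$ in $x^t$ is $1-\mathbb EQ_c(t)/(\lambda_ct)$. Since $B<\infty$, $\mathbb EQ(t)$ is bounded along some sequence of integers tending to infinity. Pass to a subsequence along which every coordinate of $x^t$ converges, with limit $x$.

By (10), no mass escapes to large $N$, so $x$ is a generalized plan. By (8)–(10) and Fatou's lemma, it has slack 0, exempt mass at most $m$, and $b(x)\le B+\psi$.

*Step 5: removing the exemption.* If $m>K$, the theorem already follows from (7). Otherwise put $\alpha=\sqrt{m/K}$. The mixture $(1-\alpha)x+\alpha y$ has slack $\alpha$. Give its exempt mass the size $\lceil\beta/\alpha\rceil$. By Lemma 3, the result is feasible for (2). Therefore
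$$B^\circ(h)\le B+\psi+\frac{\alpha K\beta}{2}+\frac{m\beta}{2\alpha}=B+\psi+\beta\sqrt{mK}.\qquad∎$$

### B. Proof of Lemma 1

Let $x'$ be feasible for (2), and let $y$ be as in (7). Since $7\gamma\le1$, the mixture $(1-7\gamma)x'+7\gamma y$ is a plan. It has slack $7\gamma$ and $b\le b(x')+\frac72\gamma K\beta$. We modify it twice.

First, replace every size $N>F$ by $F$. This does not increase $b$, and it raises $1/N$ by at most $1/F\le\gamma/\beta$.

Second, simultaneously for all $2\le N\le F$, move a fraction $N/F$ of the mass of $(P,N)$ to $(P,\lceil N/2\rceil)$. The mean reciprocal size rises by at most $1/F$. Per unit of mass, $b$ falls by
$$\frac NF\cdot\frac{\lfloor N/2\rfloor}{2}\ge\frac{N^2}{6F},$$
which covers the quadratic term in (3). That term vanishes for $N=1$.

By Lemma 3, the result has slack $5\gamma$, and it has $b_F\le b(x')+\frac72\gamma K\beta$. Plans with sizes at most $F$ and slack $5\gamma$ form a compact set. Taking the infimum over $x'$ proves the first claim.

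The policy's plan $x$ therefore has $b_F(x)\le B^\circ+\frac72\gamma K\beta$. It is feasible for (2), so $b(x)\ge B^\circ$. Subtracting, and using $F\le2\beta/\gamma$, gives
$$\sum_sx_s(N_s^2-1)\le21\gamma FK\beta\le42K\beta^2.$$

Apart from nonnegativity, the program has $K$ equalities and $m+1$ inequalities. A vertex thus has at most $K+m+1\le3K$ positive coordinates. It follows that the flows with two or more streams have at most $2(m+1)\le4m$ streams in total. Every other stream has $x_s=1$.

The streams of split flows add at most $2mF$ to the first sum in (5). They add at most $4mF^2\le784K\beta^2$ to the second. ∎

### C. Proof of Lemma 2

Fix $e,g_0,g_1$, and put $T=g_1-g_0+F$. Consider a stream $s$ and an operation $o\in P_s$ on $e$. A batch of $s$ has its gate for $o$ in $[g_0,g_1]$ exactly when it is released in a certain deterministic window $(t^-_{s,o},t^+_{s,o}]$ of length $T$. This window ends before $M$, so it contains no final batch.

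Let $A_{s,o}$ count the epoch's arrivals to $s$ in this window. Let $R_s(t)$ be the counter after the arrivals at local time $t$, extended to $t\le0$ by its initial value. The number of batches released in the window is
$$\frac{A_{s,o}+R_s(t^-_{s,o})-R_s(t^+_{s,o})}{N_s}.$$
Each contributes at most $N_sv_{s,o}$ to the length, where $v_{s,o}=\tau_o+\delta_o/N_s$. There are at most $T/F$ blocks, and $\delta/F\le\theta$. So the total length is at most $\theta T+I+J$, where
$$I=\sum_{s,o}v_{s,o}A_{s,o},\qquad J=\sum_{s,o}v_{s,o}\big(R_s(t^-_{s,o})-R_s(t^+_{s,o})\big).$$

*The term $I$.* We have $\mathbb EI\le\rho_e(x)T\le(1-3\theta)T$. Write $I$ as a sum of independent contributions, one for each flow and arrival time. One packet contributes at most $\kappa(1+\delta)$.

Put $v=\kappa^2(1+\delta)$ and $z=\theta/v$. For $0\le u\le v$,
$$\exp(zu)-1\le(1+\theta)zu.$$
For bounded arrivals, apply this to a whole contribution, which is at most $v$. For Poisson arrivals, apply it to a single packet in the compound Poisson formula. In both cases we obtain
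$$\mathbb E\exp(zI)\le\exp\big(z(1+\theta)\mathbb EI\big)\le\exp\big(z(1-2\theta)T\big).$$
Since $1/z\le\kappa^2F$, Markov's inequality gives
$$\Pr\big(I>(1-2\theta)T+\kappa^2F\Lambda\big)\le\exp(-\Lambda).$$

*The term $J$.* Condition on the arrivals and their assignment to streams. Each $R_s(t)$ is still uniform, and the counters of different streams are independent. So the contributions of the streams to $J$ are independent and have mean zero. That of stream $s$ has absolute value at most $N_s\tau_e(P_s)+\delta_e(P_s)$. Hoeffding's inequality gives
$$\Pr\big(J>\sigma_e\sqrt{2\Lambda}\big)\le\exp(-\Lambda).$$

Outside these two events, the total length is at most $(1-\theta)T+\kappa^2F\Lambda+\sigma_e\sqrt{2\Lambda}$. By (4) and $\theta\le\frac12$, this is at most (6). There are at most $mM^2$ choices of $(e,g_0,g_1)$, and $2mM^2\exp(-\Lambda)=M^{-4}$. ∎

### D. Proof of Theorem 2

We construct a comparison schedule that obeys the policy's start conditions. It is used only in the analysis, so it may depend on the future.

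*Step 1: a timetable for one epoch in isolation.* Let
$$D=F+\max_s\sum_{o\in P_s}d_{e(o)}.$$
All gates of a batch are less than $D$ after its release. In the timetable, allot to each block its length divided by $1-\theta$.

In a good epoch, call a block *early* if its gate is less than $M$. In a bad epoch, no block is early. Each resource runs its early blocks in gate order, as soon as the gates allow.

An early block with gate $g_1$ at $e$ then ends at the maximum, over $g_0\le g_1$, of $g_0$ plus the time allotted to gates in $[g_0,g_1]$. By (6), this is at most $g_1+d_e$. So its batches are ready by their next gates, and all early blocks end by $M+D$.

From time $M+D$, run all other blocks one at a time across the network, in gate order. This respects precedence, because gates increase strictly along each route.

Call a packet *exposed* if it belongs to some block that is not early, and let $\nu$ count the exposed packets. Those blocks have total length at most $H(\kappa+2\delta)\nu$. So the timetable ends by $M+Y$, where
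$$Y=D+2H(\kappa+2\delta)\nu+M\mathbf 1_{\{\text{bad}\}}.$$

An unexposed packet of stream $s$ is delivered within $F+\sum_{o\in P_s}d_{e(o)}$ of its release. An exposed packet in a good epoch was released after $M-D$. Hence, in either kind of epoch, an exposed packet is delivered within $2Y$ of its release. Since $\nu\le Y$, exposed packets spend total time at most $2Y^2$ between release and delivery.

*Step 2: choice of $a$.* In this step, $C$ does not depend on $a$. Lemma 1 gives
$$\sigma_e^2\le2\kappa^2\sum_s(N_s^2+\delta^2)\le CK\beta^2,\qquad\sum_e\sigma_e^2\le CHK\beta^2.\tag{11}$$
The second bound holds because each stream meets at most $H$ resources.

From $mL\le K$ we get $FL\le14K\beta$ and $\Lambda\le CaL$. Hence $d_e\le CaZ$. Since $H\le\kappa K$, also $D\le CaZ^2$.

The total arrival rate is at most $m$. By Assumption 2, the number of arrivals in $n$ slots therefore has fourth moment at most $C(mn)^4$.

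In a good epoch, $\nu$ is at most $\sum_sN_s\le3KF$ plus the arrivals in the last $D$ slots. For bad epochs, Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E[\nu^2\mathbf 1_{\{\text{bad}\}}]\le Cm^2$. Thus $(\mathbb E\nu^2)^{1/2}\le CaZ^3$, and
$$(\mathbb EY^2)^{1/2}\le\bar y:=CaZ^4.$$

We have $\theta F\ge\epsilon\beta\ge1$, so $\theta M\ge Z^a$. As $Z\ge3$, we can fix $a$, depending only on $\kappa$, so that
$$\theta M\ge m\bar y^2+2\bar y+\kappa Z.\tag{12}$$
In particular, $D\le\bar y\le M$.

*Step 3: joining the epochs.* Let $Y_j$ be the value of $Y$ in epoch $j$. Define
$$X_0=0,\qquad W_j=[X_j-\theta M]^+,\qquad X_{j+1}=W_j+Y_j.$$
Map time $u\ge0$ in the timetable of epoch $j$ to the real time
$$\varphi_j(u)=jM+u+[X_j-\theta u]^+.$$
This map has three properties.

- Its slope is at least $1-\theta$, so each block fits into the image of its allotted interval.
- It satisfies $\varphi_j(u)\ge jM+u$, so gates are respected.
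- It satisfies $\varphi_j(M+Y_j)\le\varphi_{j+1}(0)$, so the epochs are run in order.

The resulting schedule meets all of the policy's start conditions. The policy starts each block as soon as these conditions allow. By induction on epoch and gate, it starts every block no later than this schedule does, and ends it no later than the image of its allotted interval.

We next bound $W_j$ by Kingman's second-moment argument [18]. Put $\mu=\theta M$. Since $W_{j+1}=[W_j+Y_j-\mu]^+$,
$$W_{j+1}^2+2\mu W_{j+1}\le(W_j+Y_j)^2.$$
Given the earlier epochs, $Y_j$ has second moment at most $\bar y^2$, and $2\bar y\le\mu$. Therefore
$$\mathbb EW_{j+1}^2+2\mu\,\mathbb EW_{j+1}\le\mathbb EW_j^2+\mu\,\mathbb EW_j+\bar y^2.\tag{13}$$
Summing from $W_0=0$ and using (12) gives
$$\frac1n\sum_{j=1}^n\mathbb EW_j\le\frac{\bar y^2}{\mu}\le\frac1m.\tag{14}$$

*Step 4: backlog.* Consider a packet of epoch $j$ that arrives at local time $t$ and is released at $r$. Suppose its last block ends at time $u\ge t$ in the timetable. Its true sojourn time is at most
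$$(r-t)+(u-r)+[X_j-\theta t]^+.$$
We sum each of the three terms over the packets of the epoch and take expectations.

The number of unreleased packets of stream $s$ never exceeds its counter, which is uniform at each fixed time. So the first term contributes at most $M\sum_s(N_s-1)/2$.

The rate of packet operations on any resource is at most 1, and $\sum_s\lambda_s\le m$. By Step 1 and (12), the second term contributes at most
$$M\Big(mF+\sum_ed_e\Big)+2\bar y^2\le M\Big(mF+\sum_ed_e+2\Big).$$

The third term vanishes for $j=0$. For $j\ge1$, the epoch's arrivals are independent of $X_j$, and $[X_j-\theta t]^+\le W_{j-1}+[Y_{j-1}-\theta t]^+$. So this term contributes at most
$$m\Big(M\,\mathbb EW_{j-1}+\frac{\bar y^2}{2\theta}\Big).$$
By (12) and (14), its average over epochs is at most $2M$.

The integral of $Q$ over $[0,nM]$ is at most the total sojourn time of the packets of the first $n$ epochs. Using (5), the backlog is at most
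$$B^\circ(h)+\tfrac72\gamma K\beta+3mF+\sum_ed_e+4.$$
Both $\gamma K\beta$ and $mFL$ are at most $C\beta\sqrt{mKL}$. By (4), (11) and the Cauchy–Schwarz inequality,
$$\sum_ed_e\le CmFL+C\sqrt{mL\sum_e\sigma_e^2}\le C\beta\sqrt{mHKL}.$$
This proves the backlog bound.

*Step 5: cost.* No resource idles while configured. In one epoch, the counter of stream $s$ wraps $\lambda_sM/N_s$ times in expectation. Serving all packets and reconfiguring for these batches costs at most $Mf(x)\le M(h-3\gamma\Delta)$ in expectation.

By (12), reconfiguring for the final batches costs at most $3KH\eta\le\kappa Z\Delta\le\gamma\Delta M$.

Each resource has at most $(M+D)/F\le2M/F$ blocks per epoch. Switching off therefore costs at most $2m\eta M/F\le2\gamma\Delta M$.

The expected cost per epoch is thus at most $Mh$. The remaining claims follow from Theorem 1. ∎

### E. Proofs of Corollary 2 and Propositions 1–2

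*Corollary 2.* Let $\Gamma'$ be the infimum of $\frac12\sum_cn_c$ over real $n_c>0$ with $\sum_cq_{c,i}/n_c\le1$ for $i=0,\dots,m$.

By Jensen's inequality, the mean batch sizes of a feasible plan with finite $b$ satisfy these constraints. So $B^\circ\ge\Gamma'-K/2$. Conversely, the sizes $\lceil n_c\rceil$ form a feasible plan, so $B^\circ\le\Gamma'$.

The program defining $\Gamma'$ is convex and strictly feasible, so it has no duality gap. Write its multipliers as $up_i$, with $u\ge0$ and $p$ a probability vector. The dual function is
$$\sqrt{2u}\sum_c\sqrt{\textstyle\sum_ip_iq_{c,i}}-u.$$
Maximizing over $u$ and then over $p$ gives $\Gamma'=\Gamma$. ∎

*Proposition 1.* The parameters $\gamma,F,M,\Lambda$ do not depend on the rates. At the start of each epoch, repeat the planning step with the empirical rates so far and with slack $4\gamma$. If there are no data, or the program is infeasible, use one arbitrary route per flow with $N=1$.

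Choose $\zeta>0$ so that changing each rate by at most $\zeta$ changes every plan's loads by at most $\gamma\epsilon$ and its cost by at most $\gamma\Delta$. Call an epoch *accurate* if all its estimates are within $\zeta$ of the true rates. By the Chernoff bound, the probability $p_j$ that epoch $j$ is inaccurate decays exponentially in $j$.

In an accurate epoch, the plan with slack $5\gamma$ from Lemma 1 is feasible for the empirical program. The chosen vertex has slack $3\gamma$ for the true rates. Since $b_F$ does not involve the rates, all single-epoch estimates above hold conditionally on the past.

Treat every inaccurate epoch as bad. It still has at most $3K$ streams, with sizes at most $F$. So its conditional expected cost and waiting time at the sources are bounded uniformly in $j$. Moreover, in every epoch the conditional second moment of $Y_j$ is at most some constant $\hat y^2$.

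Since $W_j\le\sum_{i<j}Y_i$, the right side of (13) grows by at most $2j\hat y^2\sqrt{p_j}+\hat y^2p_j$. The other per-epoch bounds grow by at most a constant times $p_j$. These corrections are summable, so they vanish in the long-run averages. ∎

*Proposition 2.* Additional delays and costs preserve (9), so the proof of Theorem 1 is unchanged.

For Theorem 2, serve the batches of each block in order of allocation level. A block then has at most $k+1$ level changes, counting those from and to the off state. Beyond the terms $\delta_o$ and $\eta_o$ of its batches, it incurs delay at most $\delta+(k+1)\delta'$ and cost at most $\eta+(k+1)\eta'$. The proofs use $\delta$ and $\eta$ only as upper bounds on $\delta_o$, $\eta_o$ and this per-block overhead. They therefore apply with the enlarged values. ∎
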